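\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\order}{{\cal O}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{\bf Super-Exponential Escape Times in\\ Separable Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long escape times can become in separable recurrent neural networks with sequential dynamics and zero thresholds. The number $p$ of random patterns and the matrix coupling them are fixed, and all bounds hold with probability tending to one as the number $N$ of neurons grows. At non-zero temperature, or with detailed balance, an escape that occurs at all takes a time at most $e^{\order(N)}$. At zero temperature the general bound is $\exp\order(N^{2^{p-1}})$. For $p=2$ this order is attained by the critical model of Castellanos, Coolen and Viana with its interactions reversed in sign. We calculate the coefficient of $N^2$ exactly. It depends on the parity of $N$, and for even $N$ without self-interactions there is no escape. For every large $p$ we construct a zero temperature network without self-interactions which, when started in a stored pattern, loses that pattern, but only after a time $\exp(N^{\gamma})$ with $\gamma=2^{p-\order(\sqrt p)}$.
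\end{abstract}

\tableofcontents

\section{Introduction}

Recurrent networks that store a fixed number $p$ of patterns in $N$ binary neurons \cite{hopfield,ags} are among the best understood disordered systems. For separable interactions, symmetric or not, the $p$ pattern overlaps obey closed deterministic laws as $N\to\infty$ \cite{cr,rkh}. Castellanos, Coolen and Viana \cite{ccv} calculated the leading corrections to these laws on finite time-scales. The corrections consist of Gaussian fluctuations and a frozen pattern-dependent shift, and do not depend on whether self-interactions are present. The same authors found a critical model with $p=2$ in which, at zero temperature, the corrections alone decide whether the network leaves its initial region. When it does, the escape takes a time $\frac12\log N+\order(1)$.

Longer size-dependent time-scales are known as well. Non-symmetric networks with two patterns show times $N^{1/2}$ and $N^{1/3}$ on their bifurcation lines, and Arrhenius times $e^{cN}$ in the retrieval phase \cite{xue}. Exit times $e^{cN}$ are also what the large deviation theory of mean-field jump processes gives \cite{bs,ss}, and large deviation principles on the scale $N$ extend to rates that vanish slowly enough \cite{aapr}. None of this theory covers zero temperature, where the rates drop to zero discontinuously. Very long deterministic orbits have been constructed for networks with parallel dynamics \cite{mgb,kumar}, but their length cannot exceed $2^N$, and their interactions are designed anew for each $N$. To our knowledge no escape time beyond $e^{\order(N)}$ has been established for a fixed separable model.

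In this paper we ask how far escape controlled by system size can go within the class of models of \cite{ccv}, with zero thresholds. We first show that a finite escape time is at most $e^{\order(N)}$ at non-zero temperature or with detailed balance, and at most $\exp\order(N^{2^{p-1}})$ in general. Our main results are two lower bounds at zero temperature. Firstly, reversing the sign of the interactions in the critical model of \cite{ccv} gives an escape time $\exp[cN^2+o(N^2)]$, the largest order possible for two patterns. We find $c$ in closed form. Relative to odd $N$, it is halved for even $N$ with self-interactions, and infinite for even $N$ without them. Secondly, for all large $p$ there is a network without self-interactions in which a stored pattern has a finite lifetime exceeding $\exp(N^{2^{p-\order(\sqrt p)}})$. The largest possible power of $N$ in the exponent therefore grows as $2^{(1-o(1))p}$, although the mean-field laws involve only $p$ variables. These bounds hold with probability tending to one as $N\to\infty$.

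For the second result we make the network run a register machine \cite{minsky}. Such machines have been simulated, with a small probability of error, by population protocols \cite{aae} and by chemical reaction networks \cite{scwb}. Threshold networks that compute correctly under any order of updates appear in \cite{orponen}. Here the interactions have fixed rank and random patterns, and after a start-up phase we cannot tolerate even exponentially rare errors. Our counters use the principle of the single-electron pump \cite{pothier}, and our memory uses Behrend's device of placing lattice points on a sphere \cite{behrend}.

\section{General Bounds on Escape Times}

\subsection{Model Definitions and Sublattice Dynamics}

Neuron $\sigma_i\in\{-1,1\}$ flips at rate $\frac12[1-\sigma_i\tanh(h_i/T)]$, where
\be
h_i=\sum_jJ_{ij}\sigma_j,\qquad
J_{ij}=\frac1N[1-\Delta\delta_{ij}]\,\bxi_i\cdot\bA\bxi_j .
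\ee
Self-interactions are present for $\Delta=0$ and absent for $\Delta=1$. At $T=0$ we use the limit of these rates, so a neuron in zero field flips at rate $\frac12$. The vectors $\bxi_i=(\xi_i^1,\ldots,\xi_i^p)$ are independent and uniform on $\{-1,1\}^p$, and the overlaps are $m_\mu=N^{-1}\sum_i\xi_i^\mu\sigma_i$. The real matrix $\bA$, its size $p$ and the temperature $T$ do not depend on $N$. `With high probability' means with probability tending to one as $N\to\infty$, over patterns and dynamics.

We assign neuron $i$ to the sublattice $v\in\{0,1\}^{p-1}$ defined by
\[
\xi_i^1\bxi_i=\bet_v\equiv(1,1-2v_1,\ldots,1-2v_{p-1}).
\]
There are $d=2^{p-1}$ sublattices. With high probability their sizes obey $|N_v-N/d|\le N^{2/3}$. We assume this from now on, and take $N$ large. The {\em count} $n_v$ is the number of neurons in $v$ with $\sigma_i=-\xi_i^1$. For a neuron in $v$ one finds $-\frac12N\xi_i^1h_i=f_v-\Delta\omega_v\xi_i^1\sigma_i$, with
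\be
f_v=\sum_{v'}\bet_v\cdot\bA\bet_{v'}\,(n_{v'}-\tfrac12N_{v'}),\qquad
\omega_v=-\tfrac12\bet_v\cdot\bA\bet_v .
\label{eq:force}
\ee
We call $f_v$ the {\em force} on $v$. Raising $n_v$ by one lowers $f_v$ by $2\omega_v$. At $T=0$ the counts form a Markov chain with the moves
\be
\begin{array}{lll}
n_v\to n_v+1 & \mbox{at rate } N_v-n_v & \mbox{if } f_v>\Delta\omega_v,\\[1mm]
n_v\to n_v-1 & \mbox{at rate } n_v & \mbox{if } f_v<-\Delta\omega_v ,
\end{array}
\label{eq:moves}
\ee
and with half these rates in case of equality.

An {\em escape time} $\tau$ is the first time at which $\bm$ enters a given target set. Suppose that from every state from which the target can be reached at all, it is reached within $\ell$ flips with probability at least $\pi$. The probability that $\tau$ is finite but requires more than $\lceil N/\pi\rceil$ blocks of $\ell$ flips is then at most $e^{-N}$. If, in addition, the mean waiting times between flips are bounded (at $T=0$ they are at most 2), Markov's inequality gives
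\be
{\rm Prob}\,[\,N^2\ell/\pi<\tau<\infty\,]\to0 .
\label{eq:restart}
\ee

\subsection{Non-Zero Temperature and Detailed Balance}

For $T>0$ the fields are bounded, so all flip rates exceed a constant $c>0$. A configuration at Hamming distance $j\le N$ is reached in $j$ flips with probability at least $j!(c/N)^j\ge(c/e)^N$. Thus (\ref{eq:restart}) limits finite escape times to $e^{\order(N)}$.

Next let $T=0$, with $\bA$ symmetric and $\Delta=1$, which is the case of detailed balance. The energy $-\frac12N\bm\cdot\bA\bm$ never increases and takes at most $(N+1)^p$ values. Flips that conserve it have rate $\frac12$ in both directions. Until it meets the target, or a configuration where the energy can drop, the network therefore performs a simple random walk on a connected graph with at most $2^N$ vertices. Mean hitting times on such a graph are at most $8^N$ \cite{lp}. If the target is still accessible, the graph contains a configuration of one of these two kinds, and a possible drop is taken with probability at least $1/N$. The mean number of flips until the target is either reached or inaccessible is thus at most $(N+1)^pN(8^N+1)$. Finite escape times are again at most $e^{\order(N)}$.

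\subsection{Zero Temperature}

For general $\bA$ at $T=0$, an accessible target can be reached along a self-avoiding path in the space of counts. Such a path has at most $(N+1)^d$ moves. A possible move of $n_v$ has probability at least $\max\{1,\min(n_v,N_v-n_v)\}/2N$. Since no state is used twice, the probability $\pi$ of the path obeys
\[
\log\frac1\pi\le 2d(N+1)^{d-1}\sum_{j=0}^N\log\frac{2N}{\max\{1,j\}}=\order(N^d).
\]
Together with (\ref{eq:restart}) this gives the following bounds.

\begin{theorem}
For every $\bA$ and $T\ge0$ there is a constant $c$ such that, for any initial state and any target,
${\rm Prob}\,[\,\exp(cN^{2^{p-1}})<\tau<\infty\,]\to0$.
If $T>0$, or if $\bA$ is symmetric and $\Delta=1$, one may replace $N^{2^{p-1}}$ by $N$.
\end{theorem}

\section{Application to a Critical Model with Two Patterns}

We now take $T=0$ and
\be
\bA=-\begin{pmatrix}1&-1\\1&1\end{pmatrix},
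\label{eq:A2}
\ee
which is minus the matrix of \cite[Section 5.2]{ccv}. We fix $0\le M_0<M<1$ and start from any state with $|m_1|+|m_2|\le M_0$. The escape time $\tau$ is the first time at which $|m_1|+|m_2|\ge M$.

\subsection{Amplitudes and Corners}

Let $x$ and $y$ be the sums of $\xi_i^1\sigma_i$ over the $N_x$ neurons with $\xi_i^1\neq\xi_i^2$ and the $N_y$ neurons with $\xi_i^1=\xi_i^2$, respectively. Then $Nm_1=x+y$ and $Nm_2=y-x$. We define the {\em amplitude}
\[
a=\max\{|x|,|y|\}=\tfrac12N(|m_1|+|m_2|).
\]
On the two sublattices $\frac12N\xi_i^1h_i$ equals $y-x+\Delta\xi_i^1\sigma_i$ and $-x-y+\Delta\xi_i^1\sigma_i$. Since $x\pm y$ has the parity of $N$, the possible moves are
\be
\begin{array}{lll}
x\to x\pm2 & \mbox{at rate } \frac12(N_x\mp x) & \mbox{if } \pm(y-x)\ge2-g,\\[1mm]
y\to y\pm2 & \mbox{at rate } \frac12(N_y\mp y) & \mbox{if } \mp(x+y)\ge2-g .
\end{array}
\label{eq:xy}
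\ee
A rate is halved when the left-hand side of its condition equals $\Delta$, and
\be
g=1\quad(N\mbox{ odd}),\qquad g=2-2\Delta\quad(N\mbox{ even}).
\label{eq:g}
\ee
So $x$ pursues $y$, while $y$ pursues $-x$, and each can overshoot by $g$. The conditions in (\ref{eq:xy}) are invariant under the rotation $(x,y)\to(y,-x)$. As long as $a\le\frac12MN+2$, every possible move has probability at least $q=(1-M)/10$ of being the next one.

Up to rotations, a move that increases the amplitude is $x\to x+2$ with $x+2>a$. It requires $x+2-g\le y\le a<x+2$. For $g=0$ this is impossible, so $\tau=\infty$. For $g\in\{1,2\}$, which we assume from here on, parity forces $(x,y)=(a+g-2,a)$. We call this state and its rotations the {\em corners} of amplitude $a$. The amplitude can grow only at a corner, and then grows by $g$. We need three facts about corners, in which a return to the same corner counts as a new visit.

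(i) From any state of amplitude $a$, a corner of amplitude $a$ can be reached in at most $a$ moves. To see this, rotate so that $y=a$, and raise $x$.

(ii) After a corner of amplitude $a\ge4$, the next corner has amplitude $a-2$ with probability at least $q^2$. It suffices to lower first $y$ and then $x$.

(iii) After a corner of amplitude $a$, the next corner has amplitude $a+g$ or at most $a$. In the first case the network must move to $(a+g,a)$. From there, until the corner $(a+g,2-2g-a)$ is reached, the only possible moves lower $x$ or lower $y$. Lowering $x$ returns the amplitude to at most $a$. Hence $y$ has to cross the whole side of the square before $x$ moves once. Up to a factor bounded away from zero and infinity, this has probability
\[
\prod_{y}\frac{N_y+y}{N_y+y+N_x+a+g},\qquad y=a,\ a-2,\ \ldots,\ 4-2g-a .
\]
The logarithm of this product is a Riemann sum. For each of the four corners, and uniformly in $a\le\frac12MN$, the probability of a gain is therefore
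\be
\exp\left[-\tfrac14N\psi(2a/N)+o(N)\right],
\label{eq:gain}
\ee
with
\[
\psi(\alpha)=\int_{-\alpha}^{\alpha}\!ds\,\log\frac{2+\alpha+s}{1+s}
=2\alpha\log2+(1+\alpha)\log(1+\alpha)+(1-\alpha)\log(1-\alpha).
\]

\subsection{Calculation of the Escape Time}

Each gain is exponentially unlikely, and an escape needs of order $N$ of them. Multiplying (\ref{eq:gain}) over the amplitudes up to $\frac12MN$, in steps of $g$, gives $\exp[-N^2I(M)/g+o(N^2)]$, where $I(M)=\frac18\int_0^M\psi$, or
\be
I(M)=\frac18\left[M^2\log2-M+\frac12(1+M)^2\log(1+M)-\frac12(1-M)^2\log(1-M)\right].
\label{eq:I}
\ee
By (i) and (iii), the network escapes from any state within $N^2$ moves with probability at least $\exp[-N^2I(M)/g-o(N^2)]$. Thus $\tau$ is finite, and (\ref{eq:restart}) gives $\log\tau\le N^2I(M)/g+o(N^2)$ with high probability.

For the converse we must allow for paths that fall back and try again. Let $\pi_a$ be the largest of the four probabilities (\ref{eq:gain}) at amplitude $a$. Fix a small $\eta>0$ and put
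\[
V(a)=\prod_{\eta N\le b<a}\frac{q^2}{2\pi_b},
\]
where $b$ runs over the possible amplitudes, which have spacing $g$. For large $N$ every factor is at least 2. After a corner of amplitude $a\ge\eta N+2$, facts (ii) and (iii) bound the mean of $V$ at the next corner by
\[
\pi_aV(a+g)+q^2V(a-2)+(1-q^2)V(a)\le V(a).
\]
After a corner of smaller amplitude, the next value of $V$ is at most $e^{\order(N)}$. The first corner has amplitude at most $\frac12M_0N$, and an escape requires a corner of amplitude at least $\frac12MN-g$. We stop the sequence of corners there and apply Markov's inequality. The probability of an escape within $j$ moves is at most
\[
\frac{V(\frac12M_0N)+j\,e^{\order(N)}}{V(\frac12MN-g)} .
\]
The contribution of the first term vanishes as $N\to\infty$, and the denominator equals $\exp\{N^2[I(M)-I(2\eta)]/g+o(N^2)\}$. The mean number of moves up to time $t$ is at most $Nt$. Letting $\eta\to0$ we arrive at our first main result.

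\begin{theorem}
Consider the model (\ref{eq:A2}) at $T=0$, started with $|m_1|+|m_2|\le M_0<M<1$, and let $\tau$ be the first time at which $|m_1|+|m_2|\ge M$. Then, in probability,
\[
\frac{\log\tau}{N^2}\to
\begin{cases}
I(M) & \mbox{along odd $N$, for $\Delta=0$ and for $\Delta=1$},\\
\frac12I(M) & \mbox{along even $N$, for $\Delta=0$},
\end{cases}
\]
with $I(M)>0$ given by (\ref{eq:I}). For even $N$ and $\Delta=1$ the network never escapes.
\end{theorem}

\section{Construction of a Register Machine}

From now on $T=0$, $\Delta=1$ and $\bsigma(0)=\bxi^1$, so all counts start at zero. By (\ref{eq:moves}), a sublattice with $|f_v|<\omega_v$ is at rest whatever its count, and can therefore hold an integer exactly. We use this to build a machine whose memory consists of very many sublattices.

A {\em readout} is an expression $\sum_v\phi(v)(n_v-\frac12N_v)$ with $\phi$ affine and independent of $N$. Every readout is $\order(N)$ in every state. By (\ref{eq:force}), choosing $\bA$ is the same as choosing readouts $f_v$ that depend affinely on $v$. The order in which our constants are fixed is given in Section 5.1.

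\subsection{Selection of Active Sublattices}

We write $p=2+k+r^2$, with $r$ large, and $v=(s_0,\bs,\balpha)$, with $s_0\in\{0,1\}$, $\bs\in\{0,1\}^k$ and $\balpha\in\{0,1\}^{r^2}$. The number of ones in a string is denoted by $|\cdot|$. Reading $\balpha$ as $r$ binary numbers gives an {\em address} $\ba\in\{0,\ldots,2^r-1\}^r$, which is linear in $v$. By the pigeonhole principle there are integers $\kappa$ and $\rho\ge1$ for which the set ${\cal K}$ of addresses with $|\balpha|=\kappa$ and $\ba^2=\rho$ has size
\be
\#{\cal K}\ge\frac{2^{r^2}}{(r^2+1)\,r\,4^r}.
\label{eq:K}
\ee
We define
\[
\nu=-4\sum_vs_0(n_v-\tfrac12N_v),\qquad X_j=\sum_v(s_j-s_0)(n_v-\tfrac12N_v),
\]
\[
\chi(v)=(r^2+1)(1-|\bs|)+\kappa s_k-|\balpha| ,
\]
and choose the forces
\be
f_v=\sum_{j=1}^{k-1}s_jf_j+s_ku_0+\ba\cdot\bu+\Lambda\chi(v)(2^{-p}\nu-F)-\Lambda's_0\nu .
\label{eq:design}
\ee
The readouts $f_j$, $u_0$, $\bu=(u_1,\ldots,u_r)$ and $F$ will be specified below.

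For large $\Lambda'$, neurons with $s_0=1$ never flip. Hence $\nu=N+\order(N^{2/3})$ is a constant integer, and at all times
\be
X_j=\sum_vs_jn_v+\zeta_j ,
\label{eq:X}
\ee
with constants $\zeta_j=\order(N^{2/3})$ in $\frac12\mathbb{Z}$. The $\zeta_j$ are frozen corrections of the kind found in \cite{ccv}.

Until the final escape we will have $F\le2^{-p-1}N$. For large $\Lambda$, the sublattices with $\chi<0$ then stay at count zero. The neurons with $s_0=0$ and $\chi>0$ form a {\em background}. Each of them flips once, at rate one, and with high probability all have done so by time $2\log N$. They have $s_j=0$ for $1\le j<k$. The remaining sublattices, with $s_0=\chi=0$, are of two kinds:
\begin{itemize}
\item The {\em units} $j=1,\ldots,k-1$ have $s_j=1$ as their only non-zero bit. Unit $j$ feels the force $f_j$, and its count obeys $X_j=n_j+\zeta_j$.
\item The {\em cells} have $s_k=|\bs|=1$ and $|\balpha|=\kappa$. The cell with address $\ba$ feels the force $f_{\ba}=u_0+\ba\cdot\bu$.
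\end{itemize}
Subtracting suitable rational multiples of $\nu$ from $X_k$ and from $\sum_va_i(n_v-\frac12N_v)$ gives readouts $Y_0,\ldots,Y_r$ which, once the background has flipped, obey
\be
Y_0=\sum_{\rm cells}n_{\ba}+\order(N^{2/3}),\qquad Y_i=\sum_{\rm cells}a_in_{\ba}+\order(N^{2/3}),
\label{eq:Y}
\ee
with error terms that are constant in time.

\subsection{Motors and Gates}

We first describe {\em ideal} forces. These contain constants and exact counts, so they are not yet readouts. This will be repaired in Section 4.3.

A {\em motor} consists of six units, with counts $n_1,\ldots,n_6$. In position $\ell\ge0$ it has $n_i=\lfloor(\ell+6-i)/6\rfloor$. Put $y_i=n_i-n_{i+1}$ for $1\le i\le5$, and $y_0=y_6=1-y_1-\ldots-y_5$. Then $y_i=1$ if $\ell\equiv i$ (mod 6), and $y_i=0$ otherwise. The ideal forces are
\be
f_i=2(y_{i-1}-y_i)+\theta_i,\qquad\theta_i=\pm1 ,
\label{eq:motor}
\ee
so that $\omega_i=2$. By (\ref{eq:moves}), unit $i$ can only move the motor between the positions $i-1$ and $i$ (mod 6). It does so forwards if $\theta_i=1$ and backwards if $\theta_i=-1$. We use three sign patterns:
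\[
\btheta^{\rm idle}=(-,-,-,+,+,+),\quad
\btheta^{\rm up}=(+,+,+,+,-,+),\quad
\btheta^{\rm down}=(-,+,-,-,-,-).
\]
An idle motor rests at a position $6n$. The command `up' takes it to rest at $6n+4$, and on release it continues to $6n+6$. For $n\ge1$ the command `down' takes it to rest at $6n-4$, and on release it continues to $6n-6$. Such a {\em turn} changes the readout $X_j$ of the motor's first unit by exactly $\pm1$. We denote this readout by $Z$. In position 0 the command `down' has no effect, since $n_6=0$.

The motors are controlled by a directed graph without loops or cycles of length two. Each node $j$ has a unit, its {\em gate}, with state $z_j=n_j\in\{0,1\}$ (off or on). The initial node is an exception: it has $z_j=1-n_j$, so that it is on at the start. It has no predecessor, and its single successor has no other predecessor. Each node also has a {\em guard} $\gamma_j$, said to hold if $\gamma_j>0$, of one of three forms:
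\begin{itemize}
\item $\gamma_j=1$, for an unguarded node;
\item $\gamma_j=\pm(2y-1)$, where $y$ is one of the variables $y_i$ of a motor, or the count of a flag (see below);
\item $\gamma_j=2DG+1$, which holds if and only if $G\ge0$. Here $G$ is one of the {\em gauges} of Section 4.4. These are readouts with values in $\mathbb{Z}/D$, which do not involve gates or flags and which stay bounded from above.
\end{itemize}
We choose an integer $K\ge3$ such that always $\gamma_j\le K-1$, and put
\be
f_j=\pm H_j+2K(1-2n_j),\qquad
H_j=\gamma_j+K\Big[1-\sum_{i\to j}z_i-2\!\!\sum_{i\neq j,\ i\not\to j}\!\!z_i\Big],
\label{eq:gate}
\ee
with the minus sign for the initial node only. Now $\omega_j=2K$. With at most two gates on we have $\pm H_j<4K$, so $n_j$ cannot exceed 1. Gate $j$ can switch on if and only if $H_j>0$, and off if and only if $H_j<0$.

If only gate $i$ is on, then $H_i=\gamma_i+K$, each successor $j$ has $H_j=\gamma_j$, and all other nodes have $H\le-1$. If $i$ and a successor $j$ are on, then $H_j=\gamma_j$, and all other nodes, including $i$, have $H\le-1$. Control thus passes from node to node, each time to exactly one successor whose guard holds. This requires that the guard of $j$ keeps holding until $i$ is off and, if it tests a gauge, until a successor of $j$ is on. All guards below have this property, because the quantity tested is at rest during that period.

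Some nodes carry a command $\btheta^j$ for a motor, which then uses $\btheta=\btheta^{\rm idle}+\sum_jz_j(\btheta^j-\btheta^{\rm idle})$. Such nodes are unguarded and never adjacent to each other. A turn is executed by three consecutive nodes. The first gives the command, the second has the guard $y_4=1$ (up) or $y_2=1$ (down), and the third has the guard $y_0=1$. A node with two unguarded successors acts as a {\em coin}. The two rates are sublattice sizes, so each outcome has probability at least $\frac13$, whatever the past.

Finally, each gauge $G$ has a {\em flag}. This is a unit with count $n\in\{0,1\}$ and ideal force $2DG+1+2K(1-2n)$. It can switch on if and only if $G\ge0$, and off if and only if $G<0$.

In all states described here, each ideal force differs by at least 1 from the thresholds in (\ref{eq:moves}) that matter for it. Smaller errors in the forces therefore change nothing.

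\subsection{Removal of the Frozen Corrections}

Apart from the gauges, the ideal forces are affine in finitely many variables $y\in\{0,1\}$, all initially zero. These are the counts of gates and flags, and $y_1,\ldots,y_5$ for each motor. Replacing each $n_j$ by $X_j$ turns $y$ into a readout $\hat y$, but adds an unknown constant of size $\order(N^{2/3})$. Moreover, the constant 1 is not a readout. We let the network measure both.

For each $y$ we add a {\em calibrator}, consisting of two units $c$ and $c'$ with forces
\be
f_c=U-W,\quad f_{c'}=W,\qquad
U=2\delta\nu-\epsilon X_c-\tfrac12\hat y,\quad W=\delta\nu+X_c-\epsilon X_{c'} .
\label{eq:cal}
\ee
Here $\epsilon>0$ is small and rational, and $\delta>0$ is irrational with $\delta\ll2^{-p}\epsilon^2$. We have $\omega_c=\frac12(1+\epsilon)$ and $\omega_{c'}=\frac12\epsilon$. The forces are irrational, so equality in (\ref{eq:moves}) never occurs.

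Suppose that $y$ stays zero. Just after one of the two units has been raised, its force exceeds $-\omega$, and raising the other unit only increases that force. So neither is ever lowered. Initially $U$ and $W$ are large and positive. We always have $W>-\frac12\epsilon$, so raising $c$ requires $U>\frac12$, and hence $U>\frac12-\epsilon$ throughout. This gives $n_c\le3\delta N/\epsilon$ and $n_{c'}\le5\delta N/\epsilon^2$. The calibrator therefore comes to rest without exhausting its sublattices, and then
\be
|W|<\tfrac12\epsilon,\qquad|U-\tfrac12|<\epsilon .
\label{eq:rest}
\ee
If $y$ later becomes 1, then $f_c$ drops by $\frac12$ and remains inside $(-\omega_c,\omega_c)$. So the calibrator never moves again, and $|2U-(1-y)|<2\epsilon$ from then on.

We give all these calibrators $\delta=\delta_4$, and add two more with $\hat y\equiv0$. The first has $\delta=\delta_4$ and readout $U_\circ$. The second, the {\em timer}, has $\delta=\delta_3\gg\delta_4$ and readout $U_\bullet$. The true forces on motors, gates and flags are obtained from the ideal ones in three steps:
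\begin{itemize}
\item change the guard of the successor of the initial node from $1$ to $\frac12$;
\item replace each constant term $b$ by $2bU_\circ$, and each variable $y$ by $2U_\circ-2U$;
\item subtract $E=U_\bullet-U_\circ$.
\end{itemize}
The results are readouts, with the same values of $\omega$ as before.

The calibrators other than the timer need at most $8k\delta_4N/\epsilon^2$ moves in total. Until they are all at rest, these moves occur at rate at least $2^{-p}N$, whereas the timer moves at rate at most $N$. By the law of large numbers, the timer meanwhile makes at most $2^{p+4}k\delta_4N/\epsilon^2$ moves, with high probability. For small $\delta_4$ we thus have $E\ge\delta_3N$ throughout this phase. All other terms in the true forces are bounded from above by a constant multiple of $\delta_4N$. Hence no motor, gate or flag moves, and indeed every $y$ stays zero.

After this phase, each true force equals the ideal one minus $E$, up to an error which is at most $\frac18$ for small $\epsilon$. The quantity $E$ decreases monotonically to a value in $(-2\epsilon,2\epsilon)$. The gauges are negative at this stage (Section 4.4), so the only move allowed by the ideal forces is the first step of the control, whose margin is $\frac12$. This step is eventually taken, but not before $E\le\frac58$. An equality in (\ref{eq:moves}) at this step can only delay the start. From then on, all forces are within $\frac34$ of their ideal values. By induction over the moves, the network behaves exactly as described in Section 4.2.

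\subsection{Gauges and Registers}

Every gauge has a motor of its own. We use the gauges
\be
G_0=Z_0-\delta_1\nu,\qquad
G_j=Z_j-\delta_1\nu+PG_0+\Phi_j,\qquad
G_*=Z_*-\delta_2\nu .
\label{eq:gauges}
\ee
Here $0<\delta_2\ll\delta_1\ll2^{-p}$ are rational, $P$ is a large integer, and each $\Phi_j$ is zero or an integer multiple of one of $Y_0,\ldots,Y_r$. All coefficients are rational, so the values have a common denominator $D$ independent of $N$.

The program starts by zeroing the gauges: first $G_0$, then each $G_j$, and finally $G_*$. To zero a gauge, it turns the motor up, tests the flag, and repeats if the flag is off. The flag stays off while $G<0$. When $G$ first becomes non-negative, the commanding gate is still on. That gate switches off at rate at most one, whereas the flag switches on at rate at least $2^{-p}N$. Except with probability $\order(1/N)$, the loop therefore ends with $0\le G<1$.

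We must check that no gauge becomes non-negative before its own loop. Since each turn needs a gate to switch off at rate one, with high probability only $\order(\log N)$ turns are made by time $2\log N$. Until then $G_0\le-\frac12\delta_1N$, which for large $P$ keeps every $G_j$ negative. Afterwards the background has flipped. The cells are still empty (Section 4.5), so (\ref{eq:Y}) and $G_0<1$ give $G_j\le-\delta_1N+o(N)$ until the loop for $G_j$ begins. That loop takes $\delta_1N+o(N)$ turns.

A {\em register} consists of a gauge $G_j$ with $\Phi_j=0$ and a second motor, the {\em tally}. It holds the value $n\ge0$ if the tally is in position $6n$ and $\lfloor G_j\rfloor=-n$. After zeroing it holds the value 0. To increment it, we turn the tally up and the gauge down. To test and decrement it, we use a node that commands the tally down and has two successors. One is guarded by $G_j\ge0$, and the other by $y_2=1$ for the tally. If $n=0$, the tally cannot move, and only the first guard holds. If $n>0$, only the second can hold; we then complete the turn and turn the gauge up. These are the instructions of a register machine, and they are executed without error.

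While zeroing $G_*$, the program counts the turns in a register. This provides it with a number
\be
L=\delta_2N+o(N).
\ee
All exceptional events concern the start-up phase, which ends here. From now on the machine works correctly for every possible order of flips.

\subsection{Storage in Hidden Sublattices}

Each register uses up several patterns. To obtain exponentially many storage places we use the cells in ${\cal K}$, which are visible only through the $r+1$ readouts (\ref{eq:Y}). We put
\[
\lambda=r2^r,\qquad\Gamma=\lambda(4\rho+2),\qquad C=4\Gamma r4^r .
\]
For $u_0$ and $u_i$ in (\ref{eq:design}) we take gauges $G_j$ with $\Phi_j=-2CY_0$ and $\Phi_j=-2\Gamma Y_i$, respectively. Raising the cell $\ba$ then lowers $(u_0,\bu)$ by $(2C,2\Gamma\ba)$, so that $\omega_{\ba}=C+\Gamma\ba^2$. During start-up these gauges are below 1. Thus $f_{\ba}<\lambda<C$, and the cells stay empty. Afterwards the gauges change by integers only. Denoting integer parts by a bar, we have
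\[
f_{\ba}=\bar u_0+\ba\cdot\bar\bu+e_{\ba},\qquad0\le e_{\ba}<\lambda .
\]
One more gauge $u_-$ has $\Phi_j=2CY_0$. Every turn of the motor of $u_0$ is followed by an opposite turn of the motor of $u_-$. Hence $\bar u_-=-\bar u_0$ whenever a guard tests it, and the control can detect either sign of $\bar u_0$.

We will always have $|\bar u_i|\le2^{r+1}\Gamma$ for $i\ge1$, so that $|\ba\cdot\bar\bu|+e_{\ba}<C$. Therefore no cell can be raised while $\bar u_0\le0$, and none can be lowered while $\bar u_0\ge0$. For $\bb\in{\cal K}$ and integers $|\vartheta|\le\lambda$ we define two settings:
\be
\begin{array}{lll}
S_+(\vartheta): & \bar u_0=C-(\Gamma-4\lambda)\rho+\vartheta>0, & \bar\bu=(2\Gamma-4\lambda)\bb,\\[1mm]
S_-(\vartheta): & \bar u_0=-C-(\Gamma-4\lambda)\rho+\vartheta<0, & \bar\bu=-4\lambda\bb .
\end{array}
\ee
Raising the cell $\bb$ takes $S_+(\vartheta)$ to $S_-(\vartheta)$, and lowering it does the reverse. Using $\bb^2=\rho$ we find
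\begin{align}
\mbox{in }S_+(\vartheta):\quad & f_{\ba}-\omega_{\ba}=\vartheta+e_{\ba}-\Gamma(\ba-\bb)^2+4\lambda\bb\cdot(\bb-\ba)\nonumber\\
&\phantom{f_{\ba}-\omega_{\ba}}\le\vartheta+e_{\ba}-2\lambda(\ba-\bb)^2 &&\mbox{for all cells }\ba,
\label{eq:plus}\\
\mbox{in }S_-(\vartheta):\quad & f_{\ba}+\omega_{\ba}=\vartheta+e_{\ba}+2\lambda(\ba-\bb)^2 &&\mbox{for }\ba\in{\cal K}.
\label{eq:minus}
\end{align}
The inequality uses $\bb\cdot(\bb-\ba)\le\rho(\ba-\bb)^2$, which holds for integer vectors. By (\ref{eq:plus}), no cell other than $\bb$ can be raised. In particular, cells outside ${\cal K}$ stay empty. By (\ref{eq:minus}), which is where the sphere is needed, no cell other than $\bb$ can be lowered. The cell $\bb$ itself can be raised in $S_+(\lambda)$ and, if it is not empty, lowered in $S_-(-\lambda)$. In $S_+(-\lambda)$ and $S_-(\lambda)$ all cells are at rest.

The control can reach either of these two resting settings from $\bar u_0=0$, $\bar\bu=\boldsymbol{0}$. It first adjusts $\bu$, and then moves $u_0$ monotonically. Since the forces are increasing in $u_0$, no cell moves on the way, nor on the reverse path. This gives two operations on the cell $\bb$.

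{\em Deposit.} Go to $S_+(-\lambda)$, increase $\vartheta$ to $\lambda$, and wait for the guard $u_-\ge0$. The setting is now $S_-(\lambda)$, and $n_{\bb}$ has grown by one. Return to zero.

{\em Attempted withdrawal.} Go to $S_-(\lambda)$ and decrease $\vartheta$ to $-\lambda$. Then enter a node with two successors. The first has the guard $u_0\ge0$. If it is taken, the setting is $S_+(-\lambda)$ and $n_{\bb}$ has dropped by one; return to zero and report success. The second is unguarded. If it is taken, increase $\vartheta$ to $\lambda$ and wait for $u_-\ge0$. The setting is then $S_-(\lambda)$ with the original count; return to zero and report failure.

An attempt on an empty cell always fails. An attempt on a non-empty cell succeeds with a probability that is bounded away from zero for fixed $N$.

We now split ${\cal K}$ into $J=\lfloor\frac12\#{\cal K}\rfloor$ pairs of cells, consecutive in lexicographic order. A pair stores a digit $n\in\{0,\ldots,L\}$ through the counts $n$ and $L-n$. To read the digit, we attempt withdrawals from the two cells alternately until $L$ have succeeded, and count the successes at the first cell. This terminates with probability one and yields $n$ exactly. A new digit is then written by $L$ deposits.

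\section{Application to the Lifetime of a Stored Pattern}

\subsection{The Program and its Size}

After start-up, the program writes the digit 0 into all $J$ pairs. It then performs rounds. In each round it counts in base $L+1$ through all $(L+1)^J$ values, until the digits are back at zero, and tosses a coin at every step. If all tosses of a round give heads, it proceeds to a final instruction. Otherwise it starts a new round.

The final instruction turns a further motor, with readout $Z_F$, up $L$ times and stops. One further unit $e$ has the force
\be
f_e=F=X_e+Z_F-\tfrac12\delta_2\nu .
\label{eq:F}
\ee
This also defines the readout $F$ in (\ref{eq:design}). Any unused units are given the force $-\nu$, and never move.

Copying, adding, multiplying, halving or comparing registers takes a number of nodes bounded by an absolute constant. The integers $2^r,\kappa,\rho,\lambda,\Gamma,C$ have $\order(r)$ binary digits, so they can be loaded with $\order(r)$ nodes. An address occupies $r$ registers. Stepping to the next address, testing membership of ${\cal K}$, a deposit and an attempted withdrawal each take $\order(r)$ nodes, and each occurs at a bounded number of places in the program. Including motors, flags and calibrators, we need fewer than $c_0r$ units, with $c_0$ an absolute constant. Given a large $p$, we take the largest $r$ with $2+c_0r+r^2\le p$, and put $k=p-2-r^2$. Then $r^2=p-\order(\sqrt p)$, and (\ref{eq:K}) gives
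\be
J-1\ge2^{p-c\sqrt p}
\label{eq:J}
\ee
with an absolute constant $c$.

The control graph depends on none of the remaining constants, which we fix in the order
\[
\delta_1,\ \ \delta_2,\ \ P,\ \ D,\ \ K,\ \ \epsilon,\ \ \delta_3,\ \ \delta_4,\ \ \Lambda,\ \ \Lambda' .
\]
Registers and cells never hold more than $L+\order(1)$. After zeroing, the motor of each $G_j$ therefore stays within $\order(L)$ turns of $\delta_1N$. For $\delta_2\ll\delta_1\ll2^{-p}$ no sublattice is exhausted, and the only motors ever commanded down in position 0 are tallies. All gauges stay below $3C$, so we may take $K=6DC+2$. This completes the definition of $\bA$, which depends on $p$ alone.

\subsection{The Escape}

Before the final instruction we have $F<-1$ and $n_e=0$. Only neurons with $s_0=0$ and $|\bs|\le1$ can have flipped, so
\be
m_1\ge1-(k+1)2^{-k}-o(1).
\label{eq:before}
\ee
Given a successful start-up and the past, a round leads to the final instruction with a probability between $(1/3)^{(L+1)^J}$ and $(2/3)^{(L+1)^J}$. So this happens eventually, with probability one. The mean number of rounds begun by time $t$ is at most $1+Nt$. The probability that it happens by time $t$ is thus at most
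\[
(1+Nt)(2/3)^{L^J},
\]
which tends to zero for $t=\exp(N^{J-1})$.

It remains to show that the final instruction destroys the pattern. While $n_e\le2^{-p-2}N$ we have $F\le2^{-p-1}N$, so the machine works as described. Once the last motor has made its $L$ turns, $F>1$. Since $\omega_e=-\frac12$, the unit $e$ can then be raised but not lowered. Hence $n_e$ exceeds $2^{-p-2}N$ at some time, with probability one.

From that time on we no longer rely on the machine. Counts are non-negative, so (\ref{eq:X}) and (\ref{eq:F}) give $F\ge n_e-\delta_2N>1$, whatever the other sublattices do. The count $n_e$ therefore rises to its maximum $2^{1-p}N+o(N)$ and stays there. Now $F-2^{-p}\nu\ge2^{-p-1}N$, and the term with $\Lambda$ in (\ref{eq:design}) has changed sign. All neurons with $s_0=0$ and $|\bs|\ge2$ have $\chi\le-1$, so they flip and stay flipped. From then on
\be
m_1\le(k+1)2^{-k}+o(1).
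\label{eq:after}
\ee
Combining (\ref{eq:J}), (\ref{eq:before}) and (\ref{eq:after}) gives our second main result.

\begin{theorem}
There are absolute constants $c$ and $p_0$ with the following property. For every $p\ge p_0$ there is a real $p\times p$ matrix $\bA$, independent of $N$ and of the patterns, such that for $T=0$, $\Delta=1$ and $\bsigma(0)=\bxi^1$, the first time $\tau$ at which $m_1<\frac12$ obeys
\[
\exp\Big(N^{2^{p-c\sqrt p}}\Big)\le\tau<\infty
\]
with high probability.
\end{theorem}

\section{Discussion}

We have shown that escape controlled by system size, which takes a logarithmic time in the example of \cite{ccv}, can take far longer than any Arrhenius time within the same class of models. By Theorem 1 this needs both zero temperature and the absence of detailed balance. For two patterns the largest order of $\log\tau$ is exactly $N^2$. It arises because the network needs of order $N$ consecutive exponentially rare events, each of which gains a single step in amplitude. The size of that step is set by the parity of $N$ and by the self-interactions, neither of which enters the mean-field or the Gaussian equations. For many patterns, Theorems 1 and 3 place the largest power of $N$ in $\log\tau$ between $2^{p-\order(\sqrt p)}$ and $2^{p-1}$. It is thus governed by the number of sublattices, not the number of overlaps. None of this conflicts with the finite-time theory of \cite{ccv}. It does show that large deviation estimates on the scale $N$ cannot determine all zero temperature escape times.

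Our examples are special. The matrix (\ref{eq:A2}) is critical, and the values (\ref{eq:g}) rely on the Glauber rule for neurons in zero field. The matrices of Theorem 3 have entries of very different magnitudes, and we make no claim about typical matrices. That construction also needs $\Delta=1$, and we do not know the largest power of $N$ for $\Delta=0$ and $p\ge3$. Nor do we know whether the loss $2^{\order(\sqrt p)}$ in Theorem 3 can be avoided.

\end{document}
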